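# Convexity and continuity of functions whose weighted sums are quasi convex

Claude

*Autonomous unpublished manuscript*

**Abstract**

Families of functions on an open convex subset of a Banach space are studied under the assumption that $f+\lambda g$ is quasi convex for all members $f,g$ and all $\lambda\ge0$. If the members are continuous, and their descent directions at a point cover a closed half-plane, then near that point each member has the modulus of continuity $Ct\exp(C\sqrt{\log(1/t)})$. This modulus is optimal, already for two functions in the plane. If the members are lower semi-continuous and each point is strictly preferred to each other point by some member, then all members become convex after one reparametrization of each line. An analogue is given for set-valued mappings. Finally, an infinite dimensional family of maximal convex cones of quasi convex functions is constructed on every bounded open convex subset of $R^n$.

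*Keywords:* Quasi convexity; Quasi monotonicity; Weighted sums; Modulus of continuity; Maximal cones

## 1. Introduction

Generalized convexity is meant to keep the useful features of convex functions in larger classes. Fan, Liu and Gao [6] develop the convex, pseudo convex and quasi convex cases in parallel for non-differentiable functions on Banach spaces, and relate them to monotonicity properties of Clarke's subdifferential. Two features of the convex case have no parallel. Convex functions can be added, which is what Lagrangians, penalties and expected values require. Continuous convex functions are also locally Lipschitz, whereas in the other cases this has to be assumed. We ask which classes of quasi convex functions can be added, and how much regularity this alone forces.

Answers are known for special sums. If $f+x^*$ is quasi convex for every continuous linear $x^*$, then $f$ is convex; for this and the version for mappings, see [2,10]. Debreu and Koopmans [5] and Crouzeix and Lindberg [4] treated a single quasi convex sum $f(x)+g(y)$ of non-constant functions of separate variables. In finite dimensions their results make $f$ and $g$ locally Lipschitz. In one variable, Quah and Strulovici [14] characterized the families whose weighted sums keep the single crossing property, and Finocchiaro and Frongillo [7] constructed common convexifying weights for certain loss functions. Martínez-Legaz [12] related weighted sums to invexity with a common kernel. We know of no earlier regularity theorem for general functions of the same variables.

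Our main result is such a theorem. Let $f$ and $g$ be continuous, and let $f+\lambda g$ be quasi convex for all $\lambda>0$. Near any point at which they have both a common descent direction and a pair of opposite descent directions, they have the modulus of continuity
$$Ct\exp\bigl(C\sqrt{\log(1/t)}\bigr).$$
Thus they are Hölder continuous there with every exponent below one. The square root cannot be replaced by a function of smaller order, so they need not be Lipschitz. Nothing of the kind holds in dimension one.

Section 2 collects the tools. Section 3 shows, by an elementary argument, that separating families which can be added are convex, or monotone, after a change of scale on each line. Section 4 proves the regularity theorem and its optimality. Section 5 shows that, on bounded domains in $R^n$, the convex functions are one of many maximal cones of quasi convex functions.

## 2. Preliminaries

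Throughout, $X$ is a real Banach space and $K\subset X$ is non-empty, open and convex. Functions are real-valued, and set-valued mappings have non-empty values.

A function $f$ is *quasi convex* if $f(z)\le\max\{f(x),f(y)\}$ for $z\in[x,y]$. A mapping $T:K\to2^{X^*}$ is *quasi monotone* if $\langle v,x-y\rangle>0$ implies $\langle u,x-y\rangle\ge0$ for $u\in T(x)$, $v\in T(y)$. It is *pseudo monotone* if $\langle v,x-y\rangle\ge0$ already implies this.

**Definition 2.1.** A family $\mathcal F$ of functions on $K$ is called

(i) *additively quasi convex* if $f+\lambda g$ is quasi convex for all $f,g\in\mathcal F$ and $\lambda\ge0$;

(ii) *separating* if for every ordered pair of distinct points $x,y\in K$ there is $f\in\mathcal F$ with $f(x)<f(y)$.

Every set of quasi convex functions that is closed under addition satisfies (i), since pointwise limits preserve quasi convexity. Condition (ii) holds, for instance, if each point is the unique minimizer of some member.

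**Lemma 2.1.** *Let $Q=\{(a,b)\in R^2:a>0>b\}$. Let $Z\subset R^2$ satisfy $z+\lambda z'\notin Q$ for all $z,z'\in Z$ and $\lambda\ge0$. Then:*

(i) *the convex cone generated by $Z$ does not meet $Q$;*

(ii) *if $Z$ contains a point with $a>0$ and a point with $b<0$, then $\{\rho\in R: b\ge\rho a\text{ on }Z\}$ is a non-empty compact subset of $(0,\infty)$.*

**Proof.** Assertion (i) follows from Carathéodory's theorem for cones. Separating the cone from $Q$ gives $\alpha,\beta\ge0$, not both zero, with $\beta b\ge\alpha a$ on $Z$. The first point in (ii) excludes $\beta=0$ and the second excludes $\alpha=0$. Hence $\rho=\alpha/\beta>0$ is admissible, and the second point has $a<0$. The quotient $b/a$ at the first point bounds all admissible $\rho$ from above. At the second point it is positive and bounds them from below. □

Apply (i) to the points $(f(z)-f(x),f(y)-f(z))$, where $z\in[x,y]$. It follows that all finite non-negative combinations of members of an additively quasi convex family are quasi convex (compare [14]).

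We call $h\in X$ a *descent direction* of $f$ at $x_0$ if $f(x_0+th)<f(x_0)$ for some $t>0$ with $x_0+th\in K$. For a continuous quasi convex function these directions form an open convex cone.

**Lemma 2.2.** *Let $f$ be continuous and quasi convex, with descent direction $h$ at $x_0$. There are a ball $B$ about $x_0$ and an open cone $\Gamma\ni h$ such that $f(y)\le f(x)$ whenever $x,y\in B$ and $y-x\in\Gamma$.*

**Proof.** With $t$ as above, $f(x+th')<f(x)$ for all $x$ near $x_0$ and $h'$ near $h$. If $B$ is small and $y-x$ is a positive multiple of such an $h'$, then $y\in[x,x+th']$. □

We also use two published results.

**Lemma 2.3** [3]. *A function on an open rectangle in $R^2$ that is non-decreasing in each variable is Fréchet differentiable almost everywhere.*

**Lemma 2.4** [1]. *Let $K\subset R^n$, $n\ge2$. An injective map $K\to R^n$ that takes segments onto segments has the form $A/\ell$, where $A$ is an affine map and $\ell$ is an affine function positive on $K$.*

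## 3. Weighted sums, convexity and monotonicity

This section describes the separating families that can be added, first for functions and then for mappings.

**Definition 3.1.** A *scale* on $K$ assigns to each line $L$ meeting $K$ a homeomorphism $\varphi_L$ of $L\cap K$ onto an open interval. A function $f$ is *convex for the scale* if every $f\circ\varphi_L^{-1}$ is convex.

We identify $L\cap K$ with an open interval $I$ by an affine parametrization $t\mapsto x+th$.

**Proposition 3.1.** *Let $\mathcal F$ be separating and additively quasi convex. On every line there is a strictly increasing $\varphi:I\to R$ such that*
$$\frac{f(s)-f(r)}{\varphi(s)-\varphi(r)}\le\frac{f(t)-f(s)}{\varphi(t)-\varphi(s)}\qquad(f\in\mathcal F,\ r<s<t).\tag{3.1}$$

**Proof.** By Lemma 2.1(ii), inequality (3.1) for a given triple says that the ratio $(\varphi(t)-\varphi(s))/(\varphi(s)-\varphi(r))$ belongs to a non-empty compact set $J(r,s,t)\subset(0,\infty)$.

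Fix $t_0<t_1$ in $I$. On a finite set $S\subset I$ containing both points, define $\varphi_S$ by $\varphi_S(t_0)=0$, $\varphi_S(t_1)=1$ and a choice of admissible ratios for consecutive triples. The slopes of each $f$ over consecutive intervals are then non-decreasing. Hence (3.1) holds for all triples in $S$.

Consequently, for fixed $s<t$, the numbers $\varphi_S(t)-\varphi_S(s)$ stay in a compact subset of $(0,\infty)$ as $S$ runs over the finite sets containing $t_0,t_1,s,t$. By Tychonoff's theorem the net $(\varphi_S)$ has a pointwise cluster point, which has the required properties. □

**Theorem 3.2.** *A separating family $\mathcal F$ of lower semi-continuous functions is additively quasi convex if and only if all its members are convex for one scale. In that case they are continuous.*

**Proof.** The functions convex for a scale form a convex cone of quasi convex functions. This gives the if part.

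For the converse we show that $\varphi$ in Proposition 3.1 is continuous. Given $t_0\in I$, choose $t_0<t_1<t_2$ and $f\in\mathcal F$ with $f(t_2)<f(t_1)$. By (3.1) there is $c>0$ with
$$f(t)\le f(t_0)-c\bigl(\varphi(t)-\varphi(t_0)\bigr)\qquad(t_0<t<t_1).$$
Lower semi-continuity forces $\varphi(t_0+)=\varphi(t_0)$. The left limit is treated symmetrically.

Each member $f$ is therefore continuous along lines. For $\varepsilon>0$, the intersection of $\{f\le f(x)+\varepsilon\}$ with a small closed ball about $x$ is closed, convex and absorbing at $x$. By Baire's theorem it is a neighborhood of $x$. Thus $f$ is also upper semi-continuous. □

**Theorem 3.3.** *Let $\mathcal T$ be a family of mappings $K\to2^{X^*}$. Suppose that for all $x\in K$ and $h\ne0$ there are $T\in\mathcal T$ and $u\in T(x)$ with $\langle u,h\rangle>0$. The following are equivalent:*

(i) *$S+\lambda T$ is quasi monotone for all $S,T\in\mathcal T$ and $\lambda\ge0$;*

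(ii) *all finite non-negative combinations of members of $\mathcal T$ are pseudo monotone;*

(iii) *on each line $L$ there is $w:L\cap K\to(0,\infty)$ such that $\langle w(x)u-w(y)v,x-y\rangle\ge0$ for all $T\in\mathcal T$, $x,y\in L\cap K$, $u\in T(x)$ and $v\in T(y)$.*

**Proof.** The implications (iii)⇒(ii)⇒(i) are immediate. Assume (i). For $s<t$ apply Lemma 2.1(ii) to the points $(\langle v,h\rangle,\langle u,h\rangle)$, where $T\in\mathcal T$, $v\in T(x+sh)$ and $u\in T(x+th)$. The inequality in (iii) for this pair says that $w(s)/w(t)$ lies in a non-empty compact subset of $(0,\infty)$.

On a finite set, choose admissible ratios for consecutive pairs. Since the values of $T$ are non-empty, the inequality follows for all pairs of that set. Normalize $w$ at one point and take a cluster point as before. □

## 4. Weighted sums and continuity

In dimension one every homeomorphism is a scale, so Theorem 3.2 gives no modulus of continuity. We now show that in higher dimensions the lines constrain one another.

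**Definition 4.1.** A point $x_0\in K$ is a *crossing point* of $\mathcal F$ if there are linearly independent $e,e'\in X$ such that every non-zero vector $se+ye'$ with $s\in R$, $y\ge0$ is a descent direction at $x_0$ of some member of $\mathcal F$.

Some such condition is needed. If $\psi$ is any continuous increasing function and $x^*\in X^*$, then $\{\psi\circ x^*,-\psi\circ x^*\}$ is additively quasi convex.

We first work in the Euclidean plane, with points $z=(s,y)$, $e=(1,0)$ and open unit disc $D$. Let $V=(f_1,\dots,f_k)$ be continuous on $4D$. Give $R^k$ the maximum norm and put $d(z,z')=|V(z)-V(z')|$. Fix $\eta\in(0,1/2]$ and $M\ge1$. For a unit vector $h$, call a function $w$ *$h$-increasing* if
$$w(z')-w(z)\ge d(z,z')$$
whenever the angle between $z'-z$ and $h$ is at most $\eta$. Up to Proposition 4.3 we assume:

(H1) All non-negative combinations of $f_1,\dots,f_k$ are quasi convex.

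(H2) There are linear functionals $\lambda_h$ on $R^k$, of norm at most $M$ and continuous in the unit vector $h$, such that $\lambda_h\circ V$ is $h$-increasing.

(H3) There are $e$-increasing functions $u=-\sum\alpha_lf_l$ and $g=\sum\gamma_lf_l$, with $0\le\alpha_l\le M$ and $1\le\gamma_l\le M$.

The letters $c,C,\alpha$ denote positive constants that depend only on $k,\eta,M$. The next two lemmas adapt familiar arguments from the theory of quasisymmetric and quasiconformal maps [8,16].

**Lemma 4.1.** *If $z,z',z''\in D$ and $0<|z'-z|\le4|z''-z|$, then*
$$d(z,z')\le C\Bigl(\frac{|z'-z|}{|z''-z|}\Bigr)^{\alpha}d(z,z'').\tag{4.1}$$
*In particular, $V$ is either constant or injective on $D$.*

**Proof.** All auxiliary points below lie in $4D$. Suppose first that $z''=z+rh$ and $z'=z+r'h'$, where $0\le r'\le r/2$ and the unit vectors $h,h'$ make an angle at most $\eta$. In the triangle $zz'z''$ the angle at $z''$ is at most the angle at $z$. So (H2) applies to both $z'-z$ and $z''-z'$, and
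$$d(z,z')\le\lambda_h(V(z')-V(z))\le\lambda_h(V(z'')-V(z))\le Md(z,z'').$$
Any direction can be reached from $h$ in $N=\lceil\pi/\eta\rceil$ such turns. Hence $d(z,z')\le M^Nd(z,z'')$ whenever $|z'-z|\le2^{-N}|z''-z|$.

Put $z_t=z+th$. The last inequality, with base point $z_t$, gives
$$d(z,z_{t'})\le(1+M^N)\,d(z,z_t)\qquad(t\le t'\le(1+2^{-N})t).$$
A bounded number of iterations proves (4.1) with exponent $0$.

The function $\psi(t)=\lambda_h(V(z_t)-V(z))$ is comparable to $d(z,z_t)$. By the case just proved,
$$\psi(2t)-\psi(t)\ge d(z_t,z_{2t})\ge c\,d(z_t,z)\ge c\psi(t).$$
Iteration yields a positive exponent. Finally, if $d(z,z'')=0$ for two distinct points, repeated use of (4.1) makes $V$ constant on $D$. □

**Lemma 4.2.** *If $V$ is not constant on $D$, then at almost every point of $D$ it is differentiable with non-zero derivative.*

**Proof.** The functions $g\pm f_l$ are non-decreasing in both directions $(1,\eta)$ and $(1,-\eta)$. Lemma 2.3 therefore gives differentiability almost everywhere.

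Fix $z_0\in D$. Let $Q$ and $Q'$ be the squares about $z_0$, parallel to the axes, with sides $2R$ and $4R$, where $R$ is small. Put $\delta=d(z_0,z_0+Re)>0$ and $G_t(z)=(g(z+te)-g(z))/t$ for $0<t<R$. We claim that
$$\int_QG_t^2\le C\delta^2.\tag{4.2}$$

Let $\xi\in g(Q')$. Since $g$ is $e$-increasing, each horizontal line meeting $Q'$ contains exactly one point $P(y)=(\gamma(y),y)\in D$ with $g(P(y))=\xi$, and $|P(y)-z_0|\le CR$. The function $\gamma$ is concave because $g$ is quasi convex. The curve $P$ thus splits into at most $C$ arcs, on each of which all upward chords make an angle at most $\eta$ with a single $h$. On such an arc the variation of $V\circ P$ is at most the increment of $\lambda_h\circ V$, which is at most $C\delta$ by (4.1). Integrating over the ordinates of $Q$, we obtain
$$\int d(P(y),P(y+t))\,dy\le Ct\delta.$$

If $z=(s,y)\in Q$ and $g(z)<\xi<g(z+te)$, then $\gamma(y)-t<s<\gamma(y)$. Moreover, (4.1) with base point $P(y)$ gives $tG_t(z)\le Cd(P(y),P(y+t))$. The integral of $G_t$ over these $z$ is therefore at most $Ct\delta$. Integrating in $\xi$ over $g(Q')$, an interval of length at most $C\delta$, proves (4.2).

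As $t\downarrow0$, the integral $\int_QG_t$ tends to the difference of the integrals of $g$ over the right and left sides of $Q$. This is at least $cR\delta$ by (4.1). By (4.2) the $G_t$ are uniformly integrable, so
$$\int_Q\partial_sg\ge cR\delta,\qquad\int_Q(\partial_sg)^2\le C\delta^2.$$
By the Cauchy–Schwarz inequality, $\partial_sg>0$ on a subset of $Q$ of measure at least $cR^2$. Hence $\{\partial_sg=0\}$ has no density point in $D$. □

The next proposition is the central step. Under $V$, almost horizontal lines become curves whose bending is controlled by a monotone quantity. We average over pencils of lines and show that the stretching of $V$ changes, from one dyadic scale to the next, by at most a multiple of the square root of the bending between them. Averaging in the direction variable recalls kinetic formulations [11], and the square root arises as in Glaeser's inequality [9].

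**Proposition 4.3.** *Let $V$ be non-constant on $D$ and put $\omega(s)=d(0,se)$. Then*
$$\Bigl|\log\frac{\omega(s)}{s\,\omega(1/2)}\Bigr|\le C\sqrt{\log(1/s)}\qquad(0<s\le1/2).\tag{4.3}$$

**Proof.** We may assume that $V(0)=0$. Call $z\in D$ *regular* if $V'(z)$ exists and is non-zero. At such a point, (4.1) gives $|V'(z)h|\ge c\|V'(z)\|$ for every unit $h$. By (H3), $u'(z)(1,m)$ is comparable to $\|V'(z)\|$ for $|m|\le\eta$. For these $m$ define
$$\sigma(z,m)=\frac{V'(z)(1,m)}{u'(z)(1,m)},\qquad\tau(z,m)=\frac{g'(z)(1,m)}{u'(z)(1,m)},\qquad\beta(z,m)=V(z)-u(z)\sigma(z,m).$$
The functions $\sigma,\tau$ and their first two derivatives in $m$ are bounded by $C$.

*Step 1: one line.* On a line of slope $m$, $|m|\le\eta$, the function $u$ is strictly increasing and each $G=g\pm f_l$ is non-decreasing. Moreover, $G$ is a convex function of $u$ there. Otherwise its slopes with respect to $u$ over two adjacent intervals would decrease. For $\rho>0$ strictly between these slopes, $G-\rho u$ would rise and then fall, contrary to (H1).

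Let $z,z'$ be regular points of the line, with $z'$ to the right of $z$. Then $\Delta\tau:=\tau(z',m)-\tau(z,m)\ge0$. Since both $g+f_l$ and $g-f_l$ are convex in $u$, the derivative $df_l/du$ varies by at most $\Delta\tau$ between $z$ and $z'$. Therefore
$$|\beta(z',m)-\beta(z,m)|\le2\bigl(|u(z)|+|u(z')|\bigr)\Delta\tau.\tag{4.4}$$

*Step 2: averages over pencils.* By Lemma 4.2 and Fubini's theorem, there is $s_0\in(1/4,1/2)$ such that almost every point of $D$ on each vertical line $s=s_j:=2^{-j}s_0$ is regular. Put $\omega_j=\omega(s_j)$ and $a_j=\omega_j/s_j$. By (4.1), $a_{j+1}$ is comparable to $a_j$.

Let $\theta\in(0,\eta)$, to be fixed in Step 3 in terms of $k,\eta,M$. Let $\chi\ge0$ be smooth, supported in $(-\theta,\theta)$, with integral $1$. For $|p|\le\theta s_j$ set
$$A_j(p)=\int\tau\bigl((s_j,p+ms_j),m\bigr)\chi(m)\,dm,\qquad B_j(p)=\int\beta\bigl((s_j,p+ms_j),m\bigr)\chi(m)\,dm.$$
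After the substitution $m=\mu-p/s_j$ the spatial point becomes $(s_j,\mu s_j)$, and $p$ occurs only in the slope variable. Thus $A_j$ and $B_j$ are twice continuously differentiable, and
$$|A_j''|\le Cs_j^{-2},\qquad|B_j'|\le Ca_j,\qquad|B_j''|\le C\omega_js_j^{-2}.\tag{4.5}$$

Let $|p|\le\theta s_{j+1}$. Step 1, applied to the lines $y=p+ms$, gives
$$\Delta_j(p):=A_j(p)-A_{j+1}(p)\ge0,\qquad|B_j(p)-B_{j+1}(p)|\le C\omega_j\Delta_j(p).$$
Put $\kappa_j=\Delta_j(0)$ and $b_j=B_j'(0)$. Since $\tau$ is bounded, $\sum_j\kappa_j\le C$. By (4.5),
$$\Delta_j(p)+\Delta_j(-p)\le2\kappa_j+Cp^2/s_j^2.$$
Comparing $b_j-b_{j+1}$ with the central difference of $B_j-B_{j+1}$, we find
$$p\,|b_j-b_{j+1}|\le C\omega_j\bigl(\kappa_j+p^2/s_j^2\bigr)\qquad(0<p\le\theta s_{j+1}).$$
Take $p=cs_j\sqrt{\kappa_j}$, or let $p\downarrow0$ if $\kappa_j=0$. This yields
$$|b_j-b_{j+1}|\le Ca_j\sqrt{\kappa_j}.\tag{4.6}$$

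*Step 3: a lower bound for $b_j$.* Write $z_\mu=(s_j,\mu s_j)$. Differentiation under the integral sign gives
$$s_jb_j=\int\bigl[u(z_\mu)\,\partial_m\sigma(z_\mu,\mu)\,\chi(\mu)-\beta(z_\mu,\mu)\,\chi'(\mu)\bigr]\,d\mu.\tag{4.7}$$
By (H2), $\lambda_e(V(s_je))>0>\lambda_{-e}(V(s_je))$. So there is a unit vector $h=(h_1,h_2)$ such that $\lambda=\lambda_h$ vanishes at $V(s_je)$.

Let $|\mu|\le\theta$, let $z_\mu$ be regular, and evaluate everything at $(z_\mu,\mu)$. The linear map $V'-\sigma u'$ vanishes on $(1,\mu)$. Its value on $(0,1)$ is $\partial_m\sigma$ multiplied by $u'(1,\mu)$. Hence, by (H2),
$$(h_2-\mu h_1)\lambda(\partial_m\sigma)=\frac{\lambda(V'h)-\lambda(\sigma)\,u'h}{u'(1,\mu)}\ge c-C|\lambda(\sigma)|.$$
Multiply by $u(z_\mu)$, which is positive and comparable to $\omega_j$. We have $u\lambda(\sigma)=\lambda(V)-\lambda(\beta)$, and (4.1) gives
$$|\lambda(V(z_\mu))|\le Md(s_je,z_\mu)\le C\theta^\alpha\omega_j.$$
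It follows that
$$h_2\,u\,\lambda(\partial_m\sigma)\ge(c-C\theta-C\theta^\alpha)\omega_j-C|\beta|,$$
with constants independent of $\theta$ and $\chi$. Fix $\theta$ so that the bracket is at least $c/2$. Applying $h_2\lambda$ to (4.7), we get
$$|b_j|\ge(c-CE_j)a_j,\qquad\text{where }E_j=\frac1{\omega_j}\int_{-\theta}^{\theta}|\beta(z_\mu,\mu)|\,d\mu.\tag{4.8}$$

*Step 4: summation.* For almost every $\mu\in(-\theta,\theta)$ all the points $(s_j,\mu s_j)$ are regular. Let $\tau_j$ and $\beta_j$ be the values of $\tau$ and $\beta$ at these points with slope $\mu$. Since $\beta_j\to0$, inequalities (4.4) and (4.1) give
$$\frac{|\beta_j|}{\omega_j}\le C\sum_{i\ge j}2^{-\alpha(i-j)}(\tau_i-\tau_{i+1}).$$
Summing over $j$ and integrating in $\mu$ shows that $\sum_jE_j\le C$.

Thus, apart from at most $C$ exceptional indices, $E_j$ and $\kappa_j$ are so small that (4.5), (4.6) and (4.8) imply
$$ca_j\le|b_j|\le Ca_j,\qquad\bigl|\log(|b_{j+1}|/|b_j|)\bigr|\le C\sqrt{\kappa_j}.$$
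Use these inequalities on each run of consecutive non-exceptional indices. Use the comparability of $a_j$ and $a_{j+1}$ at the remaining, boundedly many, steps. We obtain
$$|\log(a_N/a_0)|\le C+C\sum_{j<N}\sqrt{\kappa_j}\le C\sqrt{N+1}.$$
Inequality (4.1) extends this from the $s_N$ to all $s\in(0,1/2]$. □

We return to the Banach space $X$.

**Theorem 4.4.** *Let $\mathcal F$ be an additively quasi convex family of continuous functions on $K$, and let $x_0$ be a crossing point of $\mathcal F$. For every $f\in\mathcal F$ there are a neighborhood $U$ of $x_0$, of diameter less than $1$, and $C>0$ such that*
$$|f(x)-f(y)|\le C\|x-y\|\exp\Bigl(C\sqrt{\log(1/\|x-y\|)}\Bigr)\qquad(x,y\in U,\ x\ne y).\tag{4.9}$$

**Proof.** Identify $(s,y)\in R^2$ with $se+ye'$. By compactness there are $f_1=f,f_2,\dots,f_k\in\mathcal F$ such that each $h$ in the closed upper half circle is a descent direction of some $f_i$ at $x_0$. Define $V$ and $d$ on $K$ from these functions.

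Given such $h$ and $i$, put $G_h=Nf_i+f_1+\dots+f_k$. For large $N$, the vector $h$ is a descent direction of all the functions $G_h\pm f_l$. They are non-negative combinations of members of $\mathcal F$, hence quasi convex. By Lemma 2.2,
$$G_h(x)-G_h(y)\ge d(x,y)\tag{4.10}$$
whenever $x,y$ are near $x_0$ and $y-x$ lies in an open cone of $X$ containing $h$.

Thus $-G_h$ increases by at least $d$ in directions near $h$, and $G_h$ does so in directions near $-h$. A finite cover of the whole circle and a partition of unity produce $\eta$, $M$ and functionals $\lambda_h$ as in (H2). For (H3) take $u=-G_e$ and $g=G_{-e}$. After multiplying $e$ and $e'$ by a small common factor, the maps $z\mapsto V(x+z)$ on $4D$ satisfy (H1)–(H3), with the same constants, for all $x$ near $x_0$. They are also uniformly bounded. Proposition 4.3 gives
$$d(x,x+se)\le Cs\exp\bigl(C\sqrt{\log(1/s)}\bigr)\qquad(0<s\le1/2)\tag{4.11}$$
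for all these $x$; if the map is constant on $D$, this is trivial.

Choose $\Lambda$ so large that $g$ increases by at least $d$ in all directions $\Lambda e+w$, $\|w\|\le1$. This is possible by (4.10). For distinct $x,y$ close to $x_0$ put $x^\pm=x\pm\Lambda\|x-y\|e$. Then
$$d(x^-,y)\le g(y)-g(x^-)\le g(x^+)-g(x^-),$$
and the same holds with $x$ in place of $y$. Hence $d(x,y)\le Cd(x^-,x^+)$, and (4.11) gives (4.9). □

**Corollary 4.5.** *Let $f,g$ be continuous on $K$, and let $f+\lambda g$ be quasi convex for every $\lambda>0$. Suppose that at $x_0$ there are directions $e,e'$ such that $e$ is a descent direction of $f$, $-e$ is one of $g$, and $e'$ is one of both. Then $f$ and $g$ satisfy (4.9) near $x_0$.*

**Proof.** By passage to the limit, $f$ and $g$ are quasi convex. Their descent cones are convex and do not contain $0$. Hence $e,e'$ are independent and $x_0$ is a crossing point of $\{f,g\}$. □

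**Corollary 4.6.** *Let $\dim X\ge2$, and let $\mathcal F$ be a separating, additively quasi convex family of lower semi-continuous functions. Then:*

(i) *every member satisfies (4.9) near every point of $K$;*

(ii) *every member $f$ with a locally Hölder continuous derivative is pseudo convex, that is, $f(x)<f(y)$ implies $f'(y)(x-y)<0$.*

**Proof.** The members are continuous by Theorem 3.2, and Definition 4.1 holds at every point with arbitrary independent $e,e'$. This proves (i).

For (ii), repeat the construction in the proof of Theorem 4.4 at $x_0=y$, with $e$ a positive multiple of $x-y$. Let $\varphi$ be the increasing scale on the line $s\mapsto y+se$. By convexity in $\varphi$, for small $s>0$,
$$f(y)-f(y+se)\ge c(\varphi(s)-\varphi(0))\ge c'd(y,y+se).$$
In particular $V$ is not constant on the disc. The lower bound in (4.3) then gives
$$f(y)-f(y+se)\ge c''s\exp\bigl(-C\sqrt{\log(1/s)}\bigr).$$
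If $f'(y)e\ge0$, the left side would be at most $Cs^{1+\gamma}$ for some $\gamma>0$, which is impossible. □

**Theorem 4.7.** *Let $X$ be a Hilbert space with $\dim X\ge2$, and let $\rho\ge0$ satisfy $\rho(L)=o(\sqrt L)$ as $L\to\infty$. There is a separating, additively quasi convex family $\{f_e:\|e\|=1\}$ of continuous functions on $X$ such that*
$$\limsup_{r\downarrow0}\frac{f_e(re)-f_e(0)}{r\exp\bigl(C\rho(\log(1/r))\bigr)}=\infty$$
*for all $e$ and all $C>0$. For orthonormal $e_1,e_2$, the pair $f_{e_1},f_{e_2}$ satisfies the assumptions of Corollary 4.5 at every point.*

**Proof.** Let $\delta\in C^1(0,\infty)$ vanish on $[1,\infty)$ and satisfy
$$\int_0^1\bigl(|\delta'(s)|+\delta(s)^2/s\bigr)\,ds\le1/16.\tag{4.12}$$
Put
$$a(r)=\exp\int_1^r\frac{\delta(s)}s\,ds,\qquad m(r)=\frac12+\int_0^r\Bigl(|\delta'(s)|+\frac{\delta(s)^2}s\Bigr)ds.$$
Then $|\delta|\le1/16$ and $1/2\le m\le9/16$, and $a(r)\le r^{-1/16}$ for $r\le1$. The functions
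$$f_e(x)=a(\|x\|)\langle e,x\rangle+\int_0^{\|x\|}a(s)m(s)\,ds,\qquad f_e(0)=0,$$
are continuous, and locally absolutely continuous on lines.

On a line $x+th$, $\|h\|=1$, use the scale with $\varphi'(t)=a(\|x+th\|)$. Off the origin write $r=\|x+th\|$, $n=(x+th)/r$ and $h=\nu n+w$ with $w\perp n$. Then $r'=\nu$, $n'=w/r$ and $\nu'=\|w\|^2/r$. The derivative of $f_e$ with respect to $\varphi$ is
$$F=\langle e,h\rangle+\delta(r)\nu\langle e,n\rangle+m(r)\nu.$$
Hence
$$\begin{aligned}r\frac{dF}{dt}&=r\bigl(\delta'\langle e,n\rangle+m'\bigr)\nu^2+\delta\nu\langle e,w\rangle+\bigl(\delta\langle e,n\rangle+m\bigr)\|w\|^2\\&\ge\delta^2\nu^2-|\delta\nu|\,\|w\|+\tfrac14\|w\|^2\ge0.\end{aligned}$$
If the line passes through the origin, $F$ jumps upward there by $1$. So every $f_e$ is convex for this scale, and the family is additively quasi convex.

Since $|F-\langle e,h\rangle|\le5/8<1/\sqrt2$, the function $f_h$ increases strictly in the direction $h$, and the family is separating. For the same reason, $e_2-e_1$ is a descent direction of $f_{e_1}$, its opposite is one of $f_{e_2}$, and $-e_1-e_2$ is one of both.

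It remains to choose $\delta$. Let $\zeta\ge0$ be smooth, supported in $(1/2,1)$, with integral $1$. Put
$$\delta(r)=-\varepsilon\sum_{j\ge1}2^{-j}L_j^{-1/2}\,\zeta\bigl(\log(1/r)/L_j\bigr),\qquad L_1\ge1,\quad L_{j+1}\ge2L_j.$$
The terms have disjoint supports. So (4.12) holds for a small $\varepsilon>0$ independent of the $L_j$. Choose $L_j$ so large that $\varepsilon2^{-j}\sqrt{L_j}\ge j(1+\rho(L_j))$. At $r_j=\exp(-L_j)$ we have
$$f_e(r_je)\ge r_ja(r_j)\ge r_j\exp\bigl(\varepsilon2^{-j}\sqrt{L_j}\bigr),$$
which proves the assertion. □

**Remark 4.1.** If $\delta$ is replaced by $-\delta$, then $a(r)\to0$ as $r\downarrow0$. Each $f_e$ is then continuously differentiable, and the origin is a critical point that is not a minimizer. Thus continuity of the derivative is not enough in Corollary 4.6(ii).

## 5. Weighted sums and maximal cones

By Theorem 3.2, a separating convex cone that is maximal among cones of continuous quasi convex functions consists of all continuous functions convex for some scale. We do not determine all the scales that occur. We show that, on bounded domains, all those sufficiently close to the affine scale in the following sense do.

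Let $K$ lie in the Euclidean ball of radius $R$ about the origin of $R^n$. Let $P:K\times R^n\to R$ be continuous, with $P(x,th)=tP(x,h)$ for all real $t$.

**Definition 5.1.** On each line $x+th$ take a solution of $\varphi''=P(x+th,h)\varphi'$ with $\varphi'>0$. The cone of functions convex for this scale is denoted by $\mathcal C_P$.

By homogeneity of $P$, the cone does not depend on how the lines are parametrized. Geometrically, this is geodesic convexity [13] for a projectively flat spray [15]. A $C^2$ function belongs to $\mathcal C_P$ exactly when $f''(x)(h,h)\ge P(x,h)f'(x)h$ for all $x,h$. The choice $P=0$ gives the convex functions.

**Theorem 5.1.** *Suppose that $|P(x,h)|\le\|h\|/(4R)$. Then:*

(i) *$\mathcal C_P$ is a separating convex cone of quasi convex functions;*

(ii) *if $f:K\to R$ is any function such that $f+g$ is quasi convex for all $g\in\mathcal C_P$, then $f\in\mathcal C_P$;*

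(iii) *different functions $P$ give different cones;*

(iv) *if $n\ge2$ and $\mathcal C_P=\{g\circ\Theta:g\text{ convex}\}$ for a bijection $\Theta$ of $K$ onto a convex subset of $R^n$, then $P(x,h)=-2\ell'h/\ell(x)$ for an affine function $\ell$ positive on $K$.*

**Proof.** For $z\in K$ and a unit vector $e$ put
$$F_{e,z}(x)=\langle e,x\rangle+\frac{\|x\|^2}{4R}+\frac{\|x-z\|}4.$$
Along a unit speed line its first derivative is at most $7/4$ in absolute value, and its distributional second derivative is at least $1/(2R)$. Hence $F_{e,z}\in\mathcal C_P$. It increases strictly in the direction $e$, which proves (i).

Next we show that the scale is determined by the cone. Fix $z\in K$, a unit vector $h$, $\varepsilon>0$ and $e=\pm h$. Put $v=e+z/(2R)$, so that $\langle v,e\rangle\ge1/2$. For large $\Lambda$ the quadratic form
$$Q(w)=\bigl(P(z,h)\langle v,h\rangle+\varepsilon\bigr)\langle w,h\rangle^2+\Lambda\|w-\langle w,h\rangle h\|^2$$
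exceeds $P(z,w)\langle v,w\rangle$ on the unit sphere. Therefore
$$q(x)=F_{e,z}(z)+\langle v,x-z\rangle+\tfrac12Q(x-z)$$
is convex for the scale on a small closed ball $B$ about $z$. Since $F_{e,z}(x)-q(x)=\|x-z\|/4+O(\|x-z\|^2)$, we may also assume that $q<F_{e,z}$ on $\partial B$.

For small $\delta>0$, replace $F_{e,z}$ on $B$ by $\max\{F_{e,z},q+\delta\}$. Convexity for a scale is a local property, so the result belongs to $\mathcal C_P$. It equals $q+\delta$ near $z$. The two choices of $e$ thus give members of $\mathcal C_P$ whose restrictions $q_\pm$ to the line $z+th$ are smooth near $t=0$ and satisfy there
$$q_+'>0>q_-',\qquad|q_\pm''/q_\pm'-\varphi''/\varphi'|\le3\varepsilon.$$

Let $\psi$ be any strictly increasing function on this line that satisfies (3.1), in place of $\varphi$, for all members of $\mathcal C_P$. Near $t=0$ it is a concave function of $q_+$ and a convex function of $-q_-$. So $\psi$ is locally Lipschitz with a positive right derivative $\psi'$. The quotient $\psi'/q_+'$ is non-increasing and $\psi'/|q_-'|$ is non-decreasing. Hence $\log(\psi'/\varphi')$ is $3\varepsilon$-Lipschitz near $t=0$. As $z$ and $\varepsilon$ are arbitrary, this function is constant along the line. Thus $\psi$ is an affine function of $\varphi$.

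This proves (iii). It also proves (ii), by Proposition 3.1 applied to $\mathcal C_P\cup\{f\}$.

In (iv), the coordinates of $\Theta$ and their negatives belong to $\mathcal C_P$. So $\Theta$ is affine in $\varphi$ on each line and maps segments onto segments. By Lemma 2.4, $\Theta=A/\ell$. On each line $\varphi'$ is then proportional to $\ell^{-2}$, which gives the formula for $P$. □

**Corollary 5.2.** *Let $f$ be a $C^2$ quasi convex function on an open convex subset of $R^n$, and let $\nabla f(x_0)\ne0$. On every sufficiently small ball about $x_0$, the function $f$ belongs to a separating maximal convex cone of quasi convex functions.*

**Proof.** Near $x_0$ put $H=\nabla^2f$ and $\nu=\nabla f/\|\nabla f\|$, and define
$$P(x,h)=\frac{2\langle H\nu,h\rangle-\langle H\nu,\nu\rangle\langle\nu,h\rangle}{\|\nabla f\|}.$$
With $w=h-\langle\nu,h\rangle\nu$ we have
$$\langle Hh,h\rangle-P(x,h)\langle\nabla f,h\rangle=\langle Hw,w\rangle.$$
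The right side is non-negative, since otherwise $f$ would have a strict local maximum along a line. Thus $f\in\mathcal C_P$. The bound required in Theorem 5.1 holds on all small balls about $x_0$. □

## References

[1] S. Artstein-Avidan, D.I. Florentin, V.D. Milman, Order isomorphisms on convex functions in windows, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math., Vol. 2050, Springer, 2012, pp. 61–122; arXiv:1510.03632.

[2] D. Aussel, J.-N. Corvellec, M. Lassonde, Subdifferential characterization of quasiconvexity and convexity, J. Convex Anal. 1 (1994) 195–201.

[3] Y. Chabrillac, J.-P. Crouzeix, Continuity and differentiability properties of monotone real functions of several real variables, Math. Programming Stud. 30 (1987) 1–16.

[4] J.-P. Crouzeix, P.O. Lindberg, Additively decomposed quasiconvex functions, Math. Programming 35 (1986) 42–57.

[5] G. Debreu, T.C. Koopmans, Additively decomposed quasiconvex functions, Math. Programming 24 (1982) 1–38.

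[6] L. Fan, S. Liu, S. Gao, Generalized monotonicity and convexity of non-differentiable functions, J. Math. Anal. Appl. 279 (2003) 276–289.

[7] J. Finocchiaro, R. Frongillo, Convex elicitation of continuous properties, in: Advances in Neural Information Processing Systems, Vol. 31, 2018.

[8] F.W. Gehring, The $L^p$-integrability of the partial derivatives of a quasiconformal mapping, Acta Math. 130 (1973) 265–277.

[9] G. Glaeser, Racine carrée d'une fonction différentiable, Ann. Inst. Fourier 13 (1963) 203–210.

[10] N. Hadjisavvas, Translations of quasimonotone maps and monotonicity, Appl. Math. Lett. 19 (2006) 913–915.

[11] P.-L. Lions, B. Perthame, E. Tadmor, A kinetic formulation of multidimensional scalar conservation laws and related equations, J. Amer. Math. Soc. 7 (1994) 169–191.

[12] J.E. Martínez-Legaz, What is invexity with respect to the same $\eta$?, Taiwanese J. Math. 13 (2009) 753–755.

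[13] T. Rapcsák, Smooth Nonlinear Optimization in $R^n$, Kluwer, Dordrecht, 1997.

[14] J.K.-H. Quah, B. Strulovici, Aggregating the single crossing property, Econometrica 80 (2012) 2333–2348.

[15] Z. Shen, Differential Geometry of Spray and Finsler Spaces, Kluwer, Dordrecht, 2001.

[16] P. Tukia, J. Väisälä, Quasisymmetric embeddings of metric spaces, Ann. Acad. Sci. Fenn. Ser. A I Math. 5 (1980) 97–114.
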